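# An Exact Constraint Qualification for Metric Regularity in Generalized Semi-Infinite Optimization under C¹ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Henrion and Klatte, a smooth semi-infinite system with a fixed compact index set is metrically regular exactly when the extended Mangasarian–Fromovitz condition holds. We extend this theorem to index sets which depend on the decision variable through finitely many inequalities. The data are $C^1$, the right-hand sides are perturbed in the $C^1$ norm, and the indices range over a compact set, with lower-level constraints active only in its interior. No lower-level constraint qualification is needed. Metric regularity is equivalent to a first-order condition which tests only an explicit part of the lower-level Fritz John multipliers, and these multipliers give the exact modulus. The condition is strictly weaker than the known symmetric Mangasarian–Fromovitz condition. The latter characterizes a continuous version of the regularity estimate for the closed relaxation of the system.

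**Key Words.** Generalized semi-infinite optimization, Metric regularity, Constraint qualification, Fritz John multipliers, Exact modulus.

**AMS Classification.** 90C34, 90C31, 49J53.

## 1. Introduction

A parametric constraint system is metrically regular if, near a reference solution and for all small perturbations, the distance of a point from the feasible set is at most a constant times the change of right-hand side needed to make that point feasible. The infimum of such constants is the modulus of regularity. One would like to decide regularity, and to compute the modulus, from derivatives at the reference solution alone.

Robinson [15] showed that for finite smooth systems the answer is the Mangasarian–Fromovitz constraint qualification (MFCQ). Henrion and Klatte [8] proved the corresponding theorem for a fixed compact index set, using the extended condition (EMFCQ) of Jongen *et al.* [12]. Their systems are constraints over a convex cone, as studied by Cominetti [2]. Exact moduli for linear systems are due to Cánovas *et al.* [1], and Mordukhovich and Nghia [14] admit nonsmooth data and general index sets.

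The convex cone structure is lost in generalized semi-infinite optimization, where the index set moves with the decision variable. Feasible sets may then be nonclosed and have re-entrant corners [16]. The extensions of EMFCQ by Jongen *et al.* [11] and Guerra-Vázquez *et al.* [6] ask for one direction which serves all lower-level Fritz John multipliers. The version in [6], called Sym-MFCQ, yields a description of the closure of the feasible set. Weber [17] studied topological stability under lower-level linear independence, and Li *et al.* [13] obtained Hölder error bounds for polynomial data. General slope criteria [10] apply too, but they involve all nearby perturbed systems. We know of no earlier characterization of metric regularity by derivatives at the reference solution which permits a degenerate lower level.

We give such a characterization, with the exact modulus, for $C^1$ data, inequality-defined index sets inside a compact set (Assumptions 1 and 2), and $C^1$-small right-hand sides. If the indices lie in $\mathbb R^s$, one has to discard precisely those multipliers which involve more than $s+1$ functions whose gradients with respect to the index span $\mathbb R^s$ (Theorems 1 and 2). If no multiplier is discarded, one obtains the exact condition and modulus for a continuous version of the estimate (Theorem 3). The theorem of [8] is the case without lower-level constraints.

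## 2. Metric Regularity Results

Let $K\subset\mathbb R^s$ be nonempty and compact, let $T$ be a metric space, and let $m\ge0$. For $\omega=(t,u,v)\in T\times\mathbb R^p\times V$ we denote by $M(\omega)$ the set of all $x\in\mathbb R^n$ with

$$h(x,t)=u\quad\text{and}\quad g_0(j,x,t)\ge v_0(j)\quad(\forall j\in K(x,\omega)),\tag{1}$$

where

$$K(x,\omega):=\{j\in K\mid g_l(j,x,t)\le v_l(j),\ l=1,\dots,m\}.$$

For $m\ge1$, $V$ is the space of $C^1$ maps $v:\mathbb R^s\to\mathbb R^{m+1}$ with finite norm $\|v\|:=\max_l\sup_j\max\{|v_l(j)|,|Dv_l(j)|\}$. For $m=0$ we take $V=C(K,\mathbb R)$ with the maximum norm, which is the setting of [8]. Here $|\cdot|$ is the Euclidean norm. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

**Assumption 1.** The functions $h:\mathbb R^n\times T\to\mathbb R^p$ and $g_l:\mathbb R^s\times\mathbb R^n\times T\to\mathbb R$ are continuous. The derivatives $D_xh$ and $D_{(j,x)}g_l$ exist and are jointly continuous.

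We use the min-max function and closed relaxation known from [6], [7], and [16]. Put $\varphi_l(j,x,\omega):=g_l(j,x,t)-v_l(j)$ and

$$\sigma(x,\omega):=\min_{j\in K}\max_{0\le l\le m}\varphi_l(j,x,\omega),\qquad r(x,\omega):=\max\{\|u-h(x,t)\|_\infty,\,-\sigma(x,\omega),\,0\}.$$

Both functions are continuous. Let $\bar M(\omega):=\{x\mid r(x,\omega)=0\}$ and $\mathbf 1:=(1,\dots,1)\in V$. The inequalities in (1) follow from $\sigma>0$ and imply $\sigma\ge0$, so

$$\bar M(t,u,v+\tau\mathbf 1)\subseteq M(t,u,v)\subseteq\bar M(t,u,v)\qquad(\tau>0).\tag{2}$$

In particular, $r(x,\omega)$ is the distance from $(u,v)$ to $\{(u',v')\mid x\in M(t,u',v')\}$ in the norm $\max\{\|u\|_\infty,\|v\|\}$.

Fix $\omega^0=(t^0,0,0)$ and $x^0\in\bar M(\omega^0)$. System (1) is *metrically regular* at $(x^0,\omega^0)$ with constant $\beta>0$ if

$$\operatorname{dist}(x,M(\omega))\le\beta\,r(x,\omega)\tag{3}$$

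on some open neighborhood of $(x^0,\omega^0)$. If this is required only for $t=t^0$, we speak of regularity *with respect to right-hand sides*. By (2), replacing $M$ by $\bar M$ changes neither notion.

We call (1) *continuously regular* with constant $\beta$ if there is a continuous map $R$ on a neighborhood of $(x^0,\omega^0)$ such that

$$R(x,\omega)\in\bar M(\omega),\qquad\|R(x,\omega)-x\|\le\beta\,r(x,\omega).$$

The active indices, and the functions active at such an index, are given by

$$E:=\{j\in K\mid\max_lg_l(j,x^0,t^0)=0\},\qquad L(j):=\{l\mid g_l(j,x^0,t^0)=0\}.$$

We exclude the trivial case $p=0$, $E=\emptyset$, in which $r$ vanishes locally. An index $j\in E$ is called *plain* if $L(j)=\{0\}$.

**Assumption 2.** Every $j\in E$ which is not plain lies in the interior of $K$.

This is no restriction for $m=0$. For $m\ge1$ it holds whenever $K(x^0,\omega^0)\subset\operatorname{int}K$. Assumptions 1 and 2 are in force from now on.

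Let $H:=D_xh(x^0,t^0)$. For $j\in E$ and $l\in L(j)$ put

$$a_l(j):=D_xg_l(j,x^0,t^0),\qquad b_l(j):=D_jg_l(j,x^0,t^0),$$

except that $b_0(j):=0$ for plain $j$. A plain interior index is a local minimizer of $g_0(\cdot,x^0,t^0)$, so the exception matters only on the boundary of $K$. For $I\subseteq L(j)$ define

$$\Gamma(j,I):=\Big\{\gamma\in\mathbb R^{m+1}_+\ \Big|\ \operatorname{supp}\gamma\subseteq I,\ \sum_{l\in I}\gamma_l=1,\ \sum_{l\in I}\gamma_lb_l(j)=0\Big\}.$$

Then $\Gamma(j):=\Gamma(j,L(j))$ is the polytope of lower-level Fritz John multipliers, and each $\Gamma(j,I)$ is a possibly empty face of it. A nonplain $j\in E$ is an unconstrained local minimizer of $\max_lg_l(\cdot,x^0,t^0)$, so $\Gamma(j)\ne\emptyset$ for all $j\in E$. The graph of $\Gamma$ is compact, because $L(j')\subseteq L(j)$ for $j'\in E$ near $j$. We write $a(j,\gamma):=\sum_l\gamma_la_l(j)$.

A multiplier $\gamma\in\Gamma(j)$ is called *spanning* if the vectors $b_l(j)$, $l\in\operatorname{supp}\gamma$, span $\mathbb R^s$. It is called *thin* if it is not spanning or has at most $s+1$ positive components.

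The *thin Mangasarian–Fromovitz constraint qualification* (TMFCQ) holds at $x^0$ if $H$ has rank $p$ and, for every choice of thin multipliers $\gamma(j)\in\Gamma(j)$, $j\in E$,

$$\exists\xi\in\mathbb R^n:\qquad H\xi=0,\qquad a(j,\gamma(j))\xi>0\quad(\forall j\in E).\tag{4}$$

In comparison, Sym-MFCQ [6], with equations added, requires that $H$ have rank $p$ and that a single $\xi\in\ker H$ satisfy $a(j,\gamma)\xi>0$ for all $j\in E$ and all $\gamma\in\Gamma(j)$. For $m=0$ both conditions are EMFCQ.

To measure these conditions, let

$$\rho:=\inf\Big\|\lambda H+\sum_{i=1}^q\mu_i\,a(j_i,\gamma^i)\Big\|_*.\tag{5}$$

The infimum is taken over $q\ge0$, pairwise distinct $j_1,\dots,j_q\in E$, thin $\gamma^i\in\Gamma(j_i)$, row vectors $\lambda\in\mathbb R^p$, and $\mu_i\ge0$ with $\|\lambda\|_1+\sum_i\mu_i=1$. Let $\hat\rho\le\rho$ be the same infimum with all multipliers admitted.

Four elementary facts will be used. We write $a_l,b_l$ when $j\in E$ is fixed.

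**(P1)** A multiplier $\gamma$ is an extreme point of $\Gamma(j)$ if and only if the vectors $(b_l,1)$, $l\in\operatorname{supp}\gamma$, are linearly independent. Thus extreme multipliers are thin. A thin spanning multiplier is extreme, since these at most $s+1$ vectors then span $\mathbb R^{s+1}$.

**(P2)** If $\gamma\in\Gamma(j)$ is spanning, then $b_le\le0$ for all $l\in\operatorname{supp}\gamma$ forces $e=0$. Hence there is $c>0$ with $\max_{l\in\operatorname{supp}\gamma}b_le\ge c|e|$ for all $e\in\mathbb R^s$. An index having a spanning multiplier is called *sharp*. By this inequality, sharp indices are isolated in $E$, so there are at most countably many.

**(P3)** Let $\emptyset\ne I\subseteq L(j)$, and let $a(j,\gamma)\xi\ge\alpha$ for all $\gamma\in\Gamma(j,I)$. By Farkas' lemma there is $d\in\mathbb R^s$ with $a_l\xi+b_ld\ge\alpha$ for all $l\in I$. For plain $j$ we take $d=0$.

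**(P4)** If $j$ is not plain and $l\in L(j)$, then, as $y,y'\to j$, $x,x'\to x^0$, and $\omega\to\omega^0$,

$$\varphi_l(y',x',\omega)-\varphi_l(y,x,\omega)=b_l(y'-y)+a_l(x'-x)+o(|y'-y|+\|x'-x\|).$$

For plain $j$ this holds with $y'=y\in K$.

The proofs rest on the following observation. Under perturbation, an active index may split into several lower-level minimizers. This can happen only along directions annihilated by the gradients $b_l$ in the supports of the relevant multipliers. If a sharp minimizer persists and does not split, a single extreme multiplier bounds the growth of $\sigma$ from below. In both cases only thin multipliers occur.

**Lemma 1.** (a) *Let $\rho>0$, and let $B(j)\subseteq\Gamma(j)$, $j\in E$, be possibly empty convex sets of thin multipliers. For every $w\in[-1,1]^p$ there is $\xi$ with*

$$\|\xi\|\le1/\rho,\qquad H\xi=w,\qquad a(j,\gamma)\xi\ge1\quad(\forall j\in E,\ \gamma\in B(j)).\tag{6}$$

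*If $\hat\rho>0$, the same holds with $\hat\rho$ in place of $\rho$ and $B(j)=\Gamma(j)$.*

(b) *TMFCQ is equivalent to $\rho>0$, and Sym-MFCQ is equivalent to $\hat\rho>0$.*

*Proof.* (a) By compactness of the ball, it suffices to treat finitely many pairs $(j_i,\gamma^i)$. If there were no solution, strict separation would give $\lambda$ and $\mu\ge0$ with

$$\rho^{-1}\Big\|\lambda H+\sum_i\mu_ia(j_i,\gamma^i)\Big\|_*<\lambda w+\sum_i\mu_i\le\|\lambda\|_1+\sum_i\mu_i.$$

Terms with the same index can be merged, as $B(j)$ is convex. After normalization this contradicts (5).

(b) If $\rho>0$, then (a) shows that $H$ is surjective and, with $w=0$, gives (4). Let $\rho=0$. By Carathéodory's theorem, a minimizing sequence in (5) can be taken with a fixed $q\le n+1$. Passing to a limit, we obtain

$$\lambda H+\sum_i\mu_ia(j_i,\gamma^i)=0,\qquad\|\lambda\|_1+\sum_i\mu_i=1,\qquad\gamma^i\in\Gamma(j_i).$$

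Each $\gamma^i$ is thin. Otherwise $j_i$ would be isolated in $E$, and the approximating multipliers would eventually belong to $\Gamma(j_i)$ and have supports containing $\operatorname{supp}\gamma^i$, so they would not be thin. If some of the limit indices coincide, their common value is not isolated in $E$. All its multipliers are then thin, and the corresponding terms can be merged. So we may take the $j_i$ distinct. Under TMFCQ, (4) would now give $\mu=0$, and the rank condition would give $\lambda=0$, which is impossible.

The proofs for $\hat\rho$ are the same, without the checks of thinness. □

The next lemma is a uniform version of a classical estimate for marginal functions; compare Gauvin and Dubeau [4].

**Lemma 2.** *Let $E\ne\emptyset$ and $\ell(\zeta):=\min\{a(j,\gamma)\zeta\mid j\in E,\ \gamma\in\Gamma(j)\}$. Then, as $(x,\omega,\zeta)\to(x^0,\omega^0,0)$,*

$$\sigma(x+\zeta,\omega)\ge\sigma(x,\omega)+\ell(\zeta)-o(\|\zeta\|).$$

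*Proof.* Otherwise there are $(z^k,\omega^k)\to(x^0,\omega^0)$, $\tau_k\downarrow0$, $\xi^k\to\xi$, and $\alpha'<\alpha:=\ell(\xi)$ such that

$$\sigma(z^k+\tau_k\xi^k,\omega^k)<\sigma_k+\alpha'\tau_k,\qquad\text{where }\sigma_k:=\sigma(z^k,\omega^k).\tag{7}$$

Let $\tilde y^k$ minimize $\max_l\varphi_l(\cdot,z^k+\tau_k\xi^k,\omega^k)$ on $K$. Since $\sigma(x^0,\omega^0)=0$, we may assume $\tilde y^k\to j\in E$. Take $d$ from (P3) with $I=L(j)$. For large $k$, the point $\hat y^k:=\tilde y^k-\tau_kd$ lies in $K$ by Assumption 2. Hence $\varphi_l(\hat y^k,z^k,\omega^k)\ge\sigma_k$ for some $l$, and $l\in I$ for large $k$ because $\sigma_k\to0$. By (P4),

$$\begin{aligned}\sigma(z^k+\tau_k\xi^k,\omega^k)&\ge\varphi_l(\tilde y^k,z^k+\tau_k\xi^k,\omega^k)\\&\ge\sigma_k+\tau_k(b_ld+a_l\xi)+o(\tau_k)\ge\sigma_k+\alpha\tau_k+o(\tau_k).\end{aligned}\tag{8}$$

This contradicts (7). □

For infinitesimal steps, thin multipliers are enough. Let

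$$\sigma'(x,\omega;\xi):=\liminf_{\tau\downarrow0}\tau^{-1}\big(\sigma(x+\tau\xi,\omega)-\sigma(x,\omega)\big).$$

**Lemma 3.** *Let $E\ne\emptyset$ and $(z^k,\omega^k)\to(x^0,\omega^0)$. There are a subsequence and possibly empty convex sets $B(j)\subseteq\Gamma(j)$ of thin multipliers with the following property. If $a(j,\gamma)\xi\ge\alpha$ for all $j\in E$ and $\gamma\in B(j)$, then along the subsequence*

$$\liminf_{k\to\infty}\sigma'(z^k,\omega^k;\xi)\ge\alpha.$$

*Proof.* Put $\sigma_k:=\sigma(z^k,\omega^k)$, and let $S_k$ be the set of minimizers of $\max_l\varphi_l(\cdot,z^k,\omega^k)$ on $K$. For $y\in S_k$ let $I_k(y):=\{l\mid\varphi_l(y,z^k,\omega^k)=\sigma_k\}$. If $y^k\in S_k$ and $y^k\to j$, then $j\in E$ and eventually $I_k(y^k)\subseteq L(j)$.

*Choice of the sets.* If $j$ is not sharp, put $B(j):=\Gamma(j)$. If $j$ is sharp, choose a closed ball $N_j$ centered at $j$ with $N_j\cap E=\{j\}$. The compact sets $S_k\cap N_j$, when nonempty, shrink to $j$. By a diagonal argument, we pass to a subsequence such that for each sharp $j$ one of the following holds for all large $k$.

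1. $S_k\cap N_j$ is empty. Put $B(j):=\emptyset$.
2. $S_k\cap N_j$ is a single point, whose set $I_k(\cdot)=:I_j$ does not depend on $k$. If $\Gamma(j,I_j)$ contains no spanning multiplier, put $B(j):=\Gamma(j,I_j)$. Otherwise let $B(j)$ consist of one extreme point of $\Gamma(j,I_j)$.
3. $S_k\cap N_j$ has diameter $\delta_k>0$, attained at $y_1^k,y_2^k$, and $(y_2^k-y_1^k)/\delta_k$ converges to a unit vector $d_j$. Put $B(j):=\Gamma(j,\{l\in L(j)\mid b_l(j)d_j=0\})$.

All these sets are convex and consist of thin multipliers.

*The estimate.* Let $\xi,\alpha$ be as in the statement, and suppose $\sigma'(z^k,\omega^k;\xi)<\alpha'<\alpha$ for infinitely many $k$. Fix such a $k$ and let $\tau\downarrow0$ along a sequence on which the difference quotient is below $\alpha'$. Along a subsequence, minimizers of $\max_l\varphi_l(\cdot,z^k+\tau\xi,\omega^k)$ converge to some $y^k\in S_k$. We can therefore choose $\tau_k\in(0,1/k)$ and an associated minimizer $\tilde y^k$ such that (7) holds with $\xi^k=\xi$, $|\tilde y^k-y^k|<1/k$, and

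$$\varphi_l(y,z^k,\omega^k)<\sigma_k\qquad(l\notin I_k(y^k),\ y\in K,\ |y-\tilde y^k|\le k\tau_k).\tag{9}$$

Along a further subsequence, $y^k\to j\in E$ and $I_k(y^k)=I\subseteq L(j)$ is constant. Alternative 1 cannot hold at this $j$.

Under alternative 3 we claim that $\Gamma(j,I)\subseteq B(j)$. We may assume $(y_i^k-y^k)/\delta_k\to e_i$ for $i=1,2$, so that $e_2-e_1=d_j$. For $l\in I$,

$$\varphi_l(y_i^k,z^k,\omega^k)\le\sigma_k=\varphi_l(y^k,z^k,\omega^k),$$

and (P4) gives $b_le_i\le0$. If $\gamma\in\Gamma(j,I)$, then $\sum_l\gamma_lb_le_i=0$. Thus $b_le_1=b_le_2=0$, and so $b_ld_j=0$, for every $l\in\operatorname{supp}\gamma$. This proves the claim, and only two cases remain.

In the first case, $\Gamma(j,I)\subseteq B(j)$. Take $d$ from (P3) and put $\hat y^k:=\tilde y^k-\tau_kd$. For large $k$ this point lies in $K$, so $\varphi_l(\hat y^k,z^k,\omega^k)\ge\sigma_k$ for some $l$. By (9), $l\in I$. Hence (8) holds, contradicting (7).

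In the second case, $\Gamma(j,I)$ contains a spanning multiplier and $B(j)=\{\gamma\}$ with $\gamma\in\Gamma(j,I)$. Put $e^k:=\tilde y^k-y^k$. For all $l\in I$, (P4) and (7) give

$$b_le^k+\tau_ka_l\xi+o(|e^k|+\tau_k)=\varphi_l(\tilde y^k,z^k+\tau_k\xi,\omega^k)-\sigma_k<\alpha'\tau_k.$$

By (P2), $|e^k|=O(\tau_k)$. Multiplying by $\gamma_l/\tau_k$, summing over $l$, and passing to the limit, we get $a(j,\gamma)\xi\le\alpha'<\alpha$. This is again a contradiction. □

For the converse statements we make the lower-level data affine near finitely many indices. Given $v\in V$, write $\psi_l:=g_l(\cdot,x^0,t^0)-v_l$.

**Lemma 4.** *Let $j_1,\dots,j_q\in E$ be distinct, $\gamma^i\in\Gamma(j_i)$, $I_i:=\operatorname{supp}\gamma^i$, and $\varepsilon>0$. There are $v\in V$ with $\|v\|<\varepsilon$ and disjoint open balls $N_i$, centered at $j_i$ and of radius less than $\varepsilon$, such that:*

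1. *$\max_l\psi_l\ge0$ on $K$.*
2. *If $j_i$ is plain, then $v=0$ on $N_i\cap K$.*
3. *If $j_i$ is not plain, then $N_i\subset K$, and on $N_i$ we have $\psi_l(y)=b_l(j_i)(y-j_i)$ for $l\in I_i$ and $\psi_l(y)<0$ for $l\notin I_i$.*

*Proof.* We let $v$ vanish outside small disjoint balls around the nonplain $j_i$, so it suffices to treat one such pair $(j,\gamma)$. For $l\notin L(j)$ put $v_l:=0$. For $l\in L(j)$ put $Q_l(y):=g_l(y,x^0,t^0)-b_l(y-j)$, and let

$$\eta:=\max\{|DQ_l(y)|\mid l\in L(j),\ |y-j|\le3\delta\}.$$

Then $\eta\to0$ as $\delta\downarrow0$, and $|Q_l(y)|\le3\delta\eta$ for $|y-j|\le3\delta$.

Fix smooth functions $\chi,\theta:\mathbb R^s\to[0,1]$. Let $\chi=1$ for $|y|\le2$ and $\chi=0$ for $|y|\ge3$. Let $\theta=1$ for $2\le|y|\le3$, and $\theta=0$ for $|y|\le1$ and for $|y|\ge4$. Define

$$v_l(y):=\chi\Big(\frac{y-j}\delta\Big)Q_l(y)-3\delta\eta\,\theta\Big(\frac{y-j}\delta\Big)\qquad(l\in L(j)).$$

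Then $\|v\|=O(\eta)$. For $|y-j|\ge2\delta$ we have $v_l(y)\le0$, so property 1 holds there. For $|y-j|\le2\delta$ and $l\in L(j)$ we have $\psi_l(y)\ge b_l(y-j)$, with equality if $|y-j|\le\delta$. Hence $\sum_l\gamma_l\psi_l\ge0$ on the ball of radius $2\delta$.

Finally, add $\delta^2\chi(3(y-j)/\delta)$ to $v_l$ for $l\in L(j)\setminus\operatorname{supp}\gamma$. This term has norm $O(\delta)$, vanishes for $|y-j|\ge\delta$, and does not affect $\sum_l\gamma_l\psi_l$. Now $\psi_l(j)<0$ for all $l\notin\operatorname{supp}\gamma$. It remains to choose first $\delta$, and then the balls $N_i$, small enough. □

The proof of sufficiency uses the variational argument of Ioffe [9].

**Theorem 1.** *Let Assumptions 1 and 2 hold. Under TMFCQ at $x^0$, system (1) is metrically regular at $(x^0,\omega^0)$ with every constant $\beta>1/\rho$.*

*Proof.* By Lemma 1, $\rho>0$. Suppose there are $(x^k,\omega^k)\to(x^0,\omega^0)$, $\omega^k=(t^k,u^k,v^k)$, with

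$$\operatorname{dist}(x^k,\bar M(\omega^k))>\beta\,r(x^k,\omega^k).$$

Let $z^k$ minimize $r(\cdot,\omega^k)+\beta^{-1}\|\cdot-x^k\|$ on $\mathbb R^n$. Then $\|z^k-x^k\|\le\beta r(x^k,\omega^k)$. Hence $z^k\to x^0$ and $r_k:=r(z^k,\omega^k)>0$. By the triangle inequality,

$$r(z,\omega^k)\ge r_k-\beta^{-1}\|z-z^k\|\qquad(\forall z\in\mathbb R^n).\tag{10}$$

Pass to a subsequence on which $w^k:=(u^k-h(z^k,t^k))/r_k$ converges to some $w\in[-1,1]^p$. If $E\ne\emptyset$, apply Lemma 3 to obtain a further subsequence and sets $B(j)$. Choose $\xi$ as in (6).

We estimate the upper directional derivatives at $z^k$, in direction $\xi$, of those terms in the definition of $r$ which equal $r_k$. If $|u_i^k-h_i(z^k,t^k)|=r_k$, then $w_i^k=\pm1$, and this term has derivative

$$-w_i^kD_xh_i(z^k,t^k)\xi=-1+o(1)\qquad(k\to\infty).$$

The term $-\sigma$ can equal $r_k$ for large $k$ only if $E\ne\emptyset$. Its upper derivative is then $-\sigma'(z^k,\omega^k;\xi)\le-1+o(1)$ by Lemma 3. Together with (10) this gives $-\|\xi\|/\beta\le-1+o(1)$. Thus $\beta\le\|\xi\|\le1/\rho$, a contradiction. □

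For necessity we raise the right-hand sides by a constant, as in the proof of Theorem 2 in [8]. Before doing so, we split the active indices.

**Theorem 2.** *Let Assumptions 1 and 2 hold. If system (1) is metrically regular at $(x^0,\omega^0)$ with respect to right-hand sides, with constant $\beta$, then $\rho\ge1/\beta$. In particular, TMFCQ holds at $x^0$.*

*Proof.* Fix $\lambda,\mu_i,j_i,\gamma^i$ as in (5), and choose $w\in[-1,1]^p$ with $\lambda w=\|\lambda\|_1$. It suffices to find $\xi$ with

$$\|\xi\|\le\beta,\qquad H\xi=w,\qquad a(j_i,\gamma^i)\xi\ge1\quad(i=1,\dots,q),\tag{11}$$

because the functional in (5) then has value at least $1$ at $\xi$.

Take $v$ and $N_i$ from Lemma 4 for a small $\varepsilon>0$. We shall modify $v$, keeping $\|v\|<\varepsilon$ and $\max_l\psi_l\ge0$, so that each extreme point $\gamma$ of $\Gamma(j_i,I_i)$ has its own point $y_{i,\gamma}\in N_i\cap K$ with

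$$\psi_l(y_{i,\gamma})=0\quad(l\in\operatorname{supp}\gamma),\qquad\psi_l(y_{i,\gamma})<0\quad(l\notin\operatorname{supp}\gamma).\tag{12}$$

If $\gamma^i$ is extreme, which includes the case of plain $j_i$, then $\Gamma(j_i,I_i)=\{\gamma^i\}$ and we take the point $j_i$.

Otherwise $\gamma^i$ is not spanning, by (P1). So there is $d\ne0$ with $b_l(j_i)d=0$ for all $l\in I_i$. Choose distinct points $y_{i,\gamma}\in N_i\cap(j_i+\mathbb Rd)$ and disjoint balls around them inside $N_i$. For each $\gamma$ and each $l\in I_i\setminus\operatorname{supp}\gamma$, add to $v_l$ a small smooth nonnegative function which is supported in the ball around $y_{i,\gamma}$ and positive at its center. On this ball the functions $\psi_l$, $l\in\operatorname{supp}\gamma$, remain equal to $b_l(j_i)(y-j_i)$. Thus $\sum_l\gamma_l\psi_l=0$ there, so $\max_l\psi_l\ge0$ is preserved, and (12) holds.

Put $\omega_\tau:=(t^0,\tau w,v+\tau\mathbf 1)$. Then $r(x^0,\omega_\tau)\le\tau$. For small $\tau>0$, regularity gives $x_\tau\in\bar M(\omega_\tau)$ with $\|x_\tau-x^0\|\le\beta\tau$. Along a sequence $\tau\downarrow0$, the vectors $(x_\tau-x^0)/\tau$ converge to some $\xi_\varepsilon$ with $\|\xi_\varepsilon\|\le\beta$ and $H\xi_\varepsilon=w$.

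Fix $(i,\gamma)$ and let $c_l:=D_xg_l(y_{i,\gamma},x^0,t^0)\xi_\varepsilon$. By (P1) there are $e\in\mathbb R^s$ and $\bar c\in\mathbb R$ with

$$b_l(j_i)e+c_l=\bar c\qquad(l\in\operatorname{supp}\gamma),$$

where we take $e=0$ for plain $j_i$. Necessarily $\bar c=\sum_l\gamma_lc_l$. For small $\tau$ the point $y_{i,\gamma}+\tau e$ lies in $K$, and

$$\varphi_l(y_{i,\gamma}+\tau e,x_\tau,\omega_\tau)=\tau(\bar c-1)+o(\tau)\qquad(l\in\operatorname{supp}\gamma).$$

The remaining $\varphi_l$ are negative there by (12). Since $\sigma(x_\tau,\omega_\tau)\ge0$, we obtain $\bar c\ge1$.

Now let $\varepsilon\downarrow0$, so that $y_{i,\gamma}\to j_i$. Any cluster point $\xi$ of $\xi_\varepsilon$ satisfies $a(j_i,\gamma)\xi\ge1$ for all extreme points $\gamma$ of $\Gamma(j_i,I_i)$. By convexity the same holds for $\gamma^i$, which proves (11). □

Continuous selections are known for metrically regular mappings with convex inverse values; see Dontchev [3]. For system (1), continuity brings the discarded multipliers back.

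**Theorem 3.** *Let Assumptions 1 and 2 hold. System (1) is continuously regular at $(x^0,\omega^0)$ if and only if Sym-MFCQ holds at $x^0$. In that case the infimum of the constants of continuous regularity is $1/\hat\rho$.*

*Proof.* Let Sym-MFCQ hold, let $\beta>1/\hat\rho$, and fix $\kappa>1$ with $\kappa/\hat\rho<\beta$. At each vertex $w$ of $[-1,1]^p$ choose a solution $\xi(w)$ of (6), with $\hat\rho$ and $B(j)=\Gamma(j)$. Multilinear interpolation extends $\xi(\cdot)$ continuously to the cube and preserves (6). With $r=r(x,\omega)$ define

$$\zeta(x,\omega):=\kappa r\,\xi\Big(\frac{u-h(x,t)}{\kappa r}\Big),$$

and put $\zeta:=0$ if $r=0$. This map is continuous, $\|\zeta\|\le\kappa r/\hat\rho$, and $H\zeta=u-h(x,t)$. Hence $h(x+\zeta,t)-u=o(r)$ as $(x,\omega)\to(x^0,\omega^0)$.

Let $P$ be a right inverse of $H$. The derivative of $e\mapsto h(x+\zeta+Pe,t)-u$ is the identity at the reference point. The implicit function theorem with a continuous parameter therefore gives a continuous $e(x,\omega)\in\mathbb R^p$ with

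$$h(x+\zeta+Pe,t)=u,\qquad\|e\|_\infty\le2\|h(x+\zeta,t)-u\|_\infty=o(r).$$

Put $R:=x+\zeta+Pe$. Near $(x^0,\omega^0)$ we have $\|R-x\|\le\beta r$. If $E=\emptyset$, then $\sigma(R,\omega)>0$ by continuity. Otherwise Lemma 2 gives

$$\sigma(R,\omega)\ge-r+\kappa r-o(r)\ge0.$$

So $R(x,\omega)\in\bar M(\omega)$.

Conversely, let $R$ be given with constant $\beta$. Fix data as in (5), now with arbitrary multipliers, and choose $w$ as before. We prove (11), which gives $\hat\rho\ge1/\beta$ and, by Lemma 1, completes the proof.

Take $v$ and $N_i$ from Lemma 4 for a small fixed $\varepsilon$. Choose smooth functions $\theta_i$ supported in $N_i$ with $\theta_i(j_i)=1$. Let $\Lambda$ be a common Lipschitz constant of the functions $g_l(j_i,\cdot,t^0)$ near $x^0$. Let $C$ be the compact convex set of all $c=(c^1,\dots,c^q)$ with

$$c^i\in\mathbb R^{m+1},\qquad\operatorname{supp}c^i\subseteq I_i,\qquad\sum_l\gamma^i_lc^i_l=0,\qquad\|c^i\|_\infty\le2\Lambda\beta.$$

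Note that $c^i=0$ for plain $j_i$. For small $\tau>0$ and $c\in C$ put

$$\omega_{\tau,c}:=\Big(t^0,\ \tau w,\ v+\tau\mathbf 1+\tau\sum_i\theta_ic^i\Big),\qquad x(c):=R(x^0,\omega_{\tau,c}).$$

If $j_i$ is not plain, then $\sum_l\gamma_l^i\varphi_l(\cdot,x^0,\omega_{\tau,c})=-\tau$ on $N_i$. Elsewhere in $K$ we have $\varphi_l(\cdot,x^0,\omega_{\tau,c})=\psi_l-\tau$. Thus $r(x^0,\omega_{\tau,c})\le\tau$ and $\|x(c)-x^0\|\le\beta\tau$.

Let $G_i(x):=\sum_l\gamma_l^ig_l(j_i,x,t^0)$. Define

$$F(c)^i_l:=\tau^{-1}\big(g_l(j_i,x(c),t^0)-G_i(x(c))\big)\qquad(l\in I_i),$$

with all other components zero. Then $F$ maps $C$ continuously into itself, so it has a fixed point $c$ by Brouwer's theorem. Write $x_\tau:=x(c)$. Since $v_l(j_i)=0$ for $l\in I_i$, the fixed point equation gives

$$\varphi_l(j_i,x_\tau,\omega_{\tau,c})=G_i(x_\tau)-\tau\qquad(l\in I_i).$$

The other $\varphi_l$ are negative at this point for small $\tau$. Hence $x_\tau\in\bar M(\omega_{\tau,c})$ implies $G_i(x_\tau)\ge\tau$ and $h(x_\tau,t^0)=\tau w$. As $G_i(x^0)=0$, every cluster point of $(x_\tau-x^0)/\tau$ for $\tau\downarrow0$ satisfies (11). □

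## 3. Concluding Remarks

Under Assumptions 1 and 2, Theorems 1 and 2 show that metric regularity of (1), its restriction to right-hand sides, and TMFCQ are equivalent, and that the modulus is $1/\rho$. For $m=0$ this contains both theorems of [8]. If at most $s+1$ functions are active at each $j\in E$, then all multipliers are thin and TMFCQ coincides with Sym-MFCQ. This happens, for instance, when the active lower-level gradients are linearly independent.

In general the two conditions differ. Take $n=s=1$, $p=0$, $K=[-1,1]$, $x^0=0$, and

$$g_0=j,\qquad g_1=x-j,\qquad g_2=-x-j.$$

Here $E=\{0\}$, the multipliers are $\gamma=(\tfrac12,\alpha,\tfrac12-\alpha)$ with $0\le\alpha\le\tfrac12$, and $a(0,\gamma)=2\alpha-\tfrac12$. Only the two endpoints are thin, so $\rho=\tfrac12$ and $\hat\rho=0$. The system is metrically regular with modulus $2$, but it is not continuously regular. Indeed, $v=\tau\mathbf 1$ with small $\tau>0$ turns the feasible set $\mathbb R$ into $\{x\mid|x|\ge2\tau\}$. Thus the epigraph representation used in [8] has no counterpart under TMFCQ alone.

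Nevertheless, (2) and (3) show that under TMFCQ the closure of $M(\omega)$ agrees with $\bar M(\omega)$ near $x^0$, for all $\omega$ near $\omega^0$. The closure formula of [6] therefore holds locally under a strictly weaker condition.

Extreme multipliers are decisive in other stability questions, such as tilt stability [5], but testing them alone is not enough here. In the example take instead $s=2$, $K=[-1,1]^2$, and

$$g_0=j_1+j_2^2,\qquad g_1=x-j_1,\qquad g_2=-x-j_1.$$

The multipliers and the values $a(0,\gamma)$ are unchanged. None of the multipliers is spanning now, so $\rho=0$ and metric regularity fails.

For constant $v$, the function $\sigma$ is the same in both examples. Hence Theorem 2 does not remain true if only constant right-hand sides are admitted with $t$ fixed. On the other hand, for $m\ge1$ the function $v$ can be made part of the parameter $t$. So TMFCQ is also necessary and sufficient for (3) to hold with constant right-hand sides under every parametrization of the nominal system satisfying Assumption 1. Necessity for perturbations that are small in $C^2$, and a separate treatment of lower-level equations, are not addressed here.
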